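\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}

\title{Pole Placement over Algebraically Closed Fields:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Brockett and Byrnes, the poles of a generic complex
system with $m$ inputs, $p$ outputs and $n$ states can be placed
arbitrarily by static output feedback exactly when $n\leq mp$. For
$n=mp$, a generic system and general poles, the number of feedback
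laws is Schubert's number $d(m,p)$. Gorla and Rosenthal extended the
case $n=mp$ to all algebraically closed fields and outlined the case
$n<mp$.

We give a short state space proof of the whole theorem over any
algebraically closed field. It rests on counting the shortest
trajectories that start and end in the zero state. The count is the
same for all $n$ and in all characteristics.
\end{abstract}

\section{Introduction}\label{sec:1}

Fix an algebraically closed field $\F$ and positive integers $m,p,n$.
A \emph{system} is a triple of matrices $A\in\F^{n\times n}$,
$B\in\F^{n\times m}$, $C\in\F^{p\times n}$, which relates states,
inputs and outputs by
\begin{equation}\label{system}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t .
\end{equation}
Under a feedback law $u_t=Ky_t$ the state evolves by the matrix
$A+BKC$. One would like to prescribe its eigenvalues by choosing $K$.
Viewing monic polynomials of degree $n$ as points of $\F^n$, this
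amounts to the surjectivity of the \emph{pole placement map}
\[
\chi:\ \F^{m\times p}\longrightarrow\F^n,\qquad
K\longmapsto\det(sI-A-BKC).
\]
The systems form the space $\F^N$, where $N=n^2+n(m+p)$. The words
\emph{generic} and \emph{general} refer to all points of some
non-empty Zariski open set. Our aim is the following theorem, due to
Brockett and Byrnes~\cite{BB} for $\F=\C$.

\begin{theorem}\label{main}
Let $\F$ be an algebraically closed field of any characteristic. The
map $\chi$ is surjective for a generic system if and only if
$n\leq mp$. If $n=mp$, then for a generic system every fiber of $\chi$
has
\[
d(m,p)=\frac{1!\,2!\cdots(p-1)!\,(mp)!}{m!\,(m+1)!\cdots(m+p-1)!}
\]
points counted with multiplicity, and the general fiber consists of
$d(m,p)$ distinct points.
\end{theorem}

The extension to positive characteristic, for $n=mp$, is the main
result of Gorla and Rosenthal~\cite{GR}. They pass to a coprime
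factorization of the transfer function, construct a non-degenerate
system from an MDS matrix, and return to $(A,B,C)$ by realization
theory. For $n<mp$ they suggest, without carrying it out, computing
the dimension of a coincidence set of systems and compensators. Such a
computation was made by Rosenthal~\cite{Ro} for proper transfer
functions. Kim, Rosenthal and Wang~\cite[Section~2]{KRW} apply it to
generic implicit systems, and observe that systems of the
form~\eqref{system} need a further argument. Over $\R$, generic
surjectivity for $n<mp$ is a theorem of Wang~\cite{Wa92}, with an
elementary proof in~\cite{RSW}. That proof does not cover $n=mp$.

We bound the dimension of the coincidence set directly from the
equations~\eqref{system}. The point is that, once a trajectory is
given, these equations are linear in $(A,B,C)$, and for a shortest
trajectory they are independent. No transfer functions, coprime
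factorizations or realizations are needed, no triple $(A,B,C)$ has to
be tested for non-degeneracy, and the cases $n<mp$ and $n=mp$ are
settled together.

Section~\ref{sec:2} recalls the geometric setting. The count is in
Section~\ref{sec:exc} and Theorem~\ref{main} is deduced in
Section~\ref{sec:proof}. A reader who accepts Schubert's formula for
the degree of the Grassmannian, as is done in~\cite{GR}, may stop
there. Section~\ref{sec:mds} contains short proofs of that formula and
of the theorem on MDS matrices from~\cite{GR}.

\section{Geometric formulation and degenerate compensators}\label{sec:2}

The constructions of this section are standard;
see~\cite{BB,RS,Wa96}. A \emph{compensator} is a relation $K_1u=K_2y$,
where $[K_1\ K_2]\in\F^{m\times(m+p)}$ has rank $m$ and is taken up to
row operations. We identify it with its $p$-dimensional space $W$ of
solutions $(u,y)$. The compensators form the Grassmannian
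$\G=\mathrm{Grass}(m,\F^{m+p})$, a smooth projective variety of
dimension $mp$, embedded by the Pl\"ucker coordinates, that is, by the
maximal minors of $[K_1\ K_2]$. Feedback laws make up the affine chart
$\det K_1\neq0$, where one can take $[K_1\ K_2]=[I\ K]$.

To a system and a compensator we attach the polynomial
\begin{equation}\label{pencil}
P(s)=\det\begin{bmatrix}
sI-A&-B&0\\ 0&K_1&-K_2\\ -C&0&I
\end{bmatrix}
=f_0s^n+f_1s^{n-1}+\dots+f_n .
\end{equation}
Here $f_0=\det K_1$. Laplace expansion along the middle $m$ rows shows
that, for a fixed system, each $f_i$ is a linear form in the Pl\"ucker
coordinates. For $[K_1\ K_2]=[I\ K]$, taking a Schur complement gives
$P=\chi(K)$.

\begin{definition}
A compensator is \emph{degenerate} for a system if $P$ is the zero
polynomial. We write $Z\subset\G$ for the closed set of degenerate
compensators. The system is \emph{non-degenerate} if $Z$ is empty.
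\end{definition}

Given $\phi=s^n+a_1s^{n-1}+\dots+a_n$, let $H_\phi\subset\G$ be cut
out by the $n$ linear equations $f_i=a_if_0$, $1\leq i\leq n$. On the
chart $f_0\neq0$ these are the equations $\chi(K)=\phi$. Where $f_0=0$
they say that $P=0$. Hence
\begin{equation}\label{split}
H_\phi=\chi^{-1}(\phi)\sqcup Z .
\end{equation}
So the task is to show that $Z$ is too small to fill $H_\phi$.

We use three textbook facts~\cite[Chapter~I, Section~6, and
Chapter~IV]{Sh}. A negative upper bound on a dimension means that the
set is empty.
\begin{enumerate}
\item[(a)] Let $Y\to Y'$ be a morphism of quasi-projective algebraic
sets. If all fibers have dimension at most $r$, then
$\dim Y\leq\dim Y'+r$. If all non-empty fibers have dimension at least
$r$, then the closure of the image has dimension at most $\dim Y-r$.
If $Y'$ is irreducible, then the general fiber has dimension at most
$\dim Y-\dim Y'$.
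\item[(b)] On a projective variety of dimension $r\geq n$, the common
zeros of $n$ linear forms are a non-empty set of dimension at least
$r-n$.
\item[(c)] (B\'ezout) If $r$ linear forms have finitely many common
zeros on a smooth projective variety of dimension $r$, then the number
of zeros, counted with multiplicity, is the degree of the variety. The
multiplicity of a zero is the dimension over $\F$ of the local ring of
the intersection.
\end{enumerate}

\section{A proof of Theorem~\ref{main} in all characteristics}\label{sec:3}

\subsection{Excursions from the zero state}\label{sec:exc}

\begin{definition}
An \emph{excursion} of length $k\geq0$, for a system $(A,B,C)$ and a
compensator $W$, is a sequence $z_t=(x_t,u_t,y_t)$, $0\leq t\leq k$,
such that $x_0=0$, $u_0\neq0$ and
\begin{equation}\label{exc}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad (u_t,y_t)\in W
\end{equation}
for $0\leq t\leq k$, where $x_{k+1}=0$. It is \emph{reduced} if
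$x_1,\dots,x_k$ are linearly independent.
\end{definition}

\begin{lemma}\label{short}
If $W$ is degenerate for $(A,B,C)$, then there is a reduced excursion.
\end{lemma}

\begin{proof}
The matrix in~\eqref{pencil} annihilates a polynomial vector
$z_0s^k+z_1s^{k-1}+\dots+z_k$ with $z_0\neq0$. Comparing coefficients
gives $x_0=0$ and~\eqref{exc}. Then $y_0=0$, so $u_0\neq0$, and we have
an excursion.

Take a shortest excursion, and suppose that it is not reduced. Then
$x_j=\sum_{i=1}^{j-1}c_ix_{j-i}$ for some $1\leq j\leq k$ and
$c_i\in\F$. Put $z_t=0$ for $t<0$. Since $x_0=0$, the
equations~\eqref{exc} now hold for all $t\leq k$. They are linear and
time invariant, so they also hold, for $t<j$, for the sequence
\[
z'_t=z_t-\sum_{i=1}^{j-1}c_iz_{t-i}.
\]
But $z'_0=z_0$ and $x'_j=0$. Thus $z'_0,\dots,z'_{j-1}$ is a shorter
excursion, a contradiction.
\end{proof}

\begin{proposition}\label{count}
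For a generic system, $\dim Z\leq mp-n-1$. In particular, a generic
system is non-degenerate if $n\geq mp$.
\end{proposition}

\begin{proof}
For $0\leq k\leq n$, let $Y_k$ be the quasi-projective set of triples
consisting of a system, a compensator and a reduced excursion of
length $k$. We choose such a triple in five steps, leaving the system
to the end. Recall that $x_0$, $y_0$ and $x_{k+1}$ are zero.
\begin{center}
\begin{tabular}{ll}
\hline
Choice & Dimension\\
\hline
$u_0\neq0$ & $m$\\
$W$ containing $(u_0,0)$ & $m(p-1)$\\
$(u_t,y_t)\in W$ for $1\leq t\leq k$ & $kp$\\
independent vectors $x_1,\dots,x_k$ & $kn$\\
$(A,B,C)$ satisfying~\eqref{exc} & $N-(k+1)n-kp$\\
\hline
\end{tabular}
\end{center}
The second line is the choice of a $(p-1)$-dimensional subspace of
$\F^{m+p}/\langle(u_0,0)\rangle$. The last line holds
because~\eqref{exc} prescribes $C$ on the $k$ independent vectors
$x_1,\dots,x_k$, and $[A\ B]$ on the $k+1$ independent vectors
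$(0,u_0),(x_1,u_1),\dots,(x_k,u_k)$. Adding up, (a) gives
\[
\dim Y_k\leq N+mp-n .
\]
By Lemma~\ref{short}, the coincidence set
$S=\{P=0\}\subset\F^N\times\G$ is covered by the projections of
$Y_0,\dots,Y_n$. A reduced excursion can be multiplied by any non-zero
scalar, so the non-empty fibers of these projections have positive
dimension. Hence $\dim S\leq N+mp-n-1$. The sets $Z$ are the fibers of
$S\to\F^N$, and the claim follows from (a).
\end{proof}

\begin{remark}
Lemma~\ref{short} is a state space form of a step in Kronecker's
reduction of singular pencils: a polynomial kernel vector of least
degree has independent coefficients~\cite[Chapter~XII]{Ga}.
Proposition~\ref{count} is the analogue for the systems~\eqref{system}
of the count in~\cite{Ro}, and of Waterhouse's theorem~\cite{Wat} that
singular $n\times n$ pencils have codimension $n+1$.
\end{remark}

\subsection{Surjectivity and the number of feedback laws}\label{sec:proof}

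\begin{proof}[Proof of Theorem~\ref{main}]
If $n>mp$, then no morphism $\F^{mp}\to\F^n$ is surjective.

Let $n\leq mp$ and take a system as in Proposition~\ref{count}. For
every $\phi$, the set $H_\phi$ is non-empty of dimension at least
$mp-n$, by (b). So $H_\phi\neq Z$, and $\chi^{-1}(\phi)$ is non-empty
by~\eqref{split}. Thus $\chi$ is surjective.

Now let $n=mp$. Then $Z$ is empty, so $\chi^{-1}(\phi)=H_\phi$ is both
affine and projective, hence finite. By (c) it has $\deg\G$ points
counted with multiplicity, and $\deg\G=d(m,p)$ by Schubert's formula
(Proposition~\ref{degree} below).

It remains to show that the multiplicities are $1$ for a generic
system and general $\phi$. Let $J(K)$ be the Jacobian determinant of
$\chi$. Its value $J(0)$ is a polynomial in $(A,B,C)$, and we claim
that this polynomial is not zero. Take
$A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with distinct
$\lambda_l$. List the $n=mp$ entries of $K$ as
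$\kappa_1,\dots,\kappa_n$, and choose for the $l$-th row of $B$ and
the $l$-th column of $C$ the unit vectors that give
$(BKC)_{ll}=\kappa_l$. Then
\[
\chi(K)=\prod_{h}(s-\lambda_h)
-\sum_{l}\kappa_l\prod_{h\neq l}(s-\lambda_h)
+(\text{terms of degree at least $2$ in $K$}).
\]
Evaluation at $\lambda_1,\dots,\lambda_n$ shows that the $n$
polynomials $\prod_{h\neq l}(s-\lambda_h)$ are independent. This
proves the claim.

A generic system therefore has both $Z=\emptyset$ and $J(0)\neq0$. For
such a system the set $\{J=0\}$ has dimension less than $n$, so a
general $\phi$ is not in its image under $\chi$. All solutions of
$\chi(K)=\phi$ are then simple, and there are $d(m,p)$ of them.
\end{proof}

\begin{remark}
The use of the differential of $\chi$ goes back to Hermann and
Martin~\cite{HM}. In~\cite{GR}, separability is inferred instead from
the fact that $\chi$ is an embedding followed by a linear projection.
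That fact alone is not enough: in characteristic $2$, projecting the
conic $t\mapsto(1:t:t^2)$ from $(0:1:0)$ gives the inseparable map
$t\mapsto t^2$. The computation above gives separability for a generic
system, as Theorem~\ref{main} requires. We do not claim it for every
non-degenerate system.
\end{remark}

The next example shows that the count in Theorem~\ref{main} has to be
understood for generic systems, even over $\C$. Surjectivity of $\chi$
does not imply it.

\begin{example}
Let $m=p=2$ and $n=4$. Let $Ae_i=e_{i+1}$ for $i<4$ and $Ae_4=0$, and
let $B=[e_1\ e_3]$ and $C=[e_4\ e_3]^{T}$. Then
\[
\chi(K)=s^4-K_{22}s^3-K_{21}s^2-K_{12}s-K_{11}.
\]
This map is bijective, while $d(2,2)=2$.
\end{example}

\subsection{MDS matrices and Schubert's number}\label{sec:mds}

This subsection does not use the two previous ones. A $p\times(m+p)$
matrix is called \emph{MDS} if none of its maximal minors vanishes.
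The following is the theorem on monomial systems in~\cite{GR}. The
non-vanishing statement also appears in work of
Sottile~\cite[Section~3.1]{So}. Both sources isolate an extreme term
of a Pl\"ucker expansion. We reach the same term by rescaling rows and
columns.

\begin{theorem}\label{mds}
Let $M=[I_p\ R]$ be a $p\times(m+p)$ MDS matrix and let
$M(s)=[M_{ij}s^{j-i}]$. Then $M(s)$ is non-degenerate of degree $mp$.
That is, its maximal minors are coprime and have largest degree $mp$,
and
\[
\Delta_Q(s)=\det\begin{bmatrix}Q\\ M(s)\end{bmatrix}\neq0
\]
for every $Q\in\F^{m\times(m+p)}$ of rank $m$.
\end{theorem}

\begin{proof}
The minor of $M(s)$ on the columns $\alpha_1<\dots<\alpha_p$ is a
non-zero constant times $s^{\sum(\alpha_i-i)}$. The exponent is $0$
for the first $p$ columns. It attains its maximum $mp$ only for the
last $p$ columns.

We may assume that $Q$ is in row echelon form, with leading ones in
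the columns $\beta_1<\dots<\beta_m$. Multiply row $i$ of $Q$ by
$s^{\beta_i}$, row $i$ of $M(s)$ by $s^i$, and column $j$ of the whole
matrix by $s^{-j}$. The lower block becomes $M$. The entries
$Q_{ij}s^{\beta_i-j}$ of the upper block are polynomials in $1/s$, and
at $1/s=0$ its rows are the unit vectors $e_{\beta_i}$. The value of
the new determinant at $1/s=0$ is thus, up to sign, a maximal minor of
$M$, which is not zero.
\end{proof}

We end with Schubert's formula~\cite{Sc}. The grading in the proof is
the one used for the Wronski map by Mukhin, Tarasov and
Varchenko~\cite[Section~3]{MTV}. We need one more textbook fact
(see~\cite[Section~3]{St}).
\begin{enumerate}
\item[(d)] Grade a polynomial ring over $\F$ in $r$ variables by
positive weights $w_1,\dots,w_r$. If $r$ homogeneous polynomials of
positive weights $d_1,\dots,d_r$ have finitely many common zeros, then
they form a regular sequence. The quotient by them therefore has
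Hilbert series $\prod_l(1-t^{d_l})/(1-t^{w_l})$, and dimension
$\prod_l d_l/w_l$ over $\F$.
\end{enumerate}

\begin{proposition}\label{degree}
Over any algebraically closed field, $\deg\G=d(m,p)$.
\end{proposition}

\begin{proof}
Row reduction of a $p\times(m+p)$ Vandermonde matrix with distinct
nodes gives an MDS matrix $[I_p\ R]$. Write
$\Delta_Q(s)=\sum_{l=0}^{mp}g_ls^{mp-l}$. By Laplace expansion, the
$g_l$ are linear forms in the Pl\"ucker coordinates of $Q=[K_1\ K_2]$,
and $g_0$ is a non-zero constant times $\det K_1$. By
Theorem~\ref{mds}, the common zeros of $g_1,\dots,g_{mp}$ on $\G$ all
lie in the chart $Q=[I\ K]$. They form a set that is both affine and
projective, hence finite.

Give $s$ the weight $1$ and $K_{ij}$ the weight $m+j-i>0$. In each of
the blocks $[I\ K]$ and $M(s)$, a non-zero entry in row $i$ and column
$c$ has weight $c-i$. So $\Delta_Q$ is homogeneous, of weight
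$\binom{m+p+1}{2}-\binom{m+1}{2}-\binom{p+1}{2}=mp$, and $g_l$ is
homogeneous of weight $l$. By (c) and (d),
\[
\deg\G=\dim_\F\F[K]/(g_1,\dots,g_{mp})
=\frac{(mp)!}{\prod_{j=1}^{p}\prod_{i=1}^{m}(m+j-i)}
=(mp)!\prod_{j=1}^{p}\frac{(j-1)!}{(m+j-1)!},
\]
which is $d(m,p)$.
\end{proof}

\end{document}
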